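\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[numbers]{natbib}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\LL}{\mathbb L}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\vt}{\vartheta}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Adaptive ridge estimation for interval censored data with unknown cuts: the exact range of the oracle property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cox model with piecewise constant baseline hazard is studied for left-censored, interval-censored, right-censored and exact observations. Bouaziz, Lauridsen and Nuel obtained an oracle property for the adaptive ridge estimator on a fixed grid which is assumed to contain the true cuts. This assumption is removed. Under a general inspection scheme, the maximiser of the adaptive ridge criterion on a fine grid is shown to recover the number and the locations of the cuts. A necessary and sufficient condition is given for the oracle property to hold under all local shifts of the cuts. When the condition fails, no estimator has this property. If individuals are seen at a bounded number of random visits, except for about $m_n$ of the $n$ who are observed continuously, the condition reads $m_n/\sqrt n\to\infty$. The joint limit law of the cuts and of the other parameters is derived below, at and above this threshold. Confidence intervals that treat the selected cuts as fixed can have arbitrarily low coverage, even for a regression coefficient. Intervals based on the integrated likelihood are asymptotically exact in all three regimes.

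\noindent\textbf{Keywords}: Adaptive ridge procedure; Change points; Interval censoring; Oracle property; Piecewise constant hazard; Poisson limit.
\end{abstract}

\section{Introduction}

In many medical studies the status of a patient is only checked at visits, so that the time of an event is known up to an interval. A piecewise constant hazard is a convenient model for such data. Its likelihood is explicit, and its cuts show at which times the risk changes. These times are rarely known in advance. Once they have been estimated, one has to decide whether the rest of the analysis may proceed as if they were known.

For the interval-censored Cox model with an unspecified baseline, efficient estimators of the regression parameter were obtained in~\cite{huang}, \cite{zhang} and~\cite{zeng}. The piecewise constant model with given cuts was used in~\cite{carstensen}. In~\cite{BLN}, Bouaziz, Lauridsen and Nuel select the cuts with the adaptive ridge procedure of~\cite{rippe} and~\cite{frommlet}. Their Theorem~5.1 states that the true cuts are selected with probability tending to one, and that the refitted estimator has the same limit law as the estimator that knows the cuts. This is the oracle property. Their theorem assumes that the true cuts belong to a fixed finite grid chosen by the user, so that only a choice among finitely many regular models remains.

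Unknown cuts have mainly been studied for exact or right-censored data, see~\cite{yao}, \cite{loader} and~\cite{chang} for a single cut and~\cite{pons} for a threshold in a covariate. In that setting the change point is estimated at rate $n$ and its estimation does not affect the other parameters. For several cuts in counting process models, rates of convergence of a fused lasso estimator are given in~\cite{rosenbaum}. The situation is different for a kink in a regression function, which is estimated at rate $n^{1/2}$ and does affect the other parameters~\cite{feder,hansen}. Recent work on jumps and kinks includes~\cite{gronneberg} and~\cite{ng}, and transitions between change point limits caused by misspecification are described in~\cite{song}. None of these results covers interval censoring, where both features occur together. A cut is a jump of the density, which is seen by the exact observations, and a kink of the survival function, which is seen at the visits.

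In this work, neither the number nor the locations of the cuts are known, and the inspection scheme may vary with the sample size. We prove that the adaptive ridge criterion selects the right number of cuts, with no prior bound on this number or on their spacing. We then characterise the inspection schemes under which the oracle property is attainable by any estimator, and show that the adaptive ridge estimator attains it under all of them. For a mixture of visits and continuous observation the threshold lies at $\sqrt n$ continuously observed individuals. In particular, for ordinary interval-censored data the oracle property of~\cite{BLN} does not extend to unknown locations. We give the limit law that replaces it, and confidence intervals that are valid whichever regime holds.

The model is described in Section~\ref{sec:model} and the estimator in Section~\ref{sec:est}. The three theorems are stated and discussed in Section~\ref{sec:asym}. Their proofs form the Supplementary Material.

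\section{A piecewise constant hazard model with unknown cuts}\label{sec:model}

Let $T$ be the event time, $Z$ a covariate vector of dimension $d_Z$, and $\tau<\infty$ the end of the study. An individual is inspected on a random set $\V\subset[0,\tau]$, which contains $0$ and is a finite union of points and closed intervals. We write $\bar V=\max\V$. The data are $n$ independent copies of $(L,R,Z)$, where
\[
L=\sup(\V\cap[0,T)),\qquad R=\inf(\V\cap[T,\infty)),\qquad \inf\emptyset=\infty .
\]
We put $\delta=I(R<\infty)$. An event that occurs in the interior of $\V$ is observed exactly, with $L=R=T$. Current status data, mixed case interval censoring, right censoring and their mixtures are all of this form.

The hazard of $T$ given $Z$ is $\lambda(t)e^{\beta Z}$, where $\beta Z$ is a scalar product and
\[
\lambda(t)=\sum_{k=1}^{q+1}e^{a_k}I(c_{k-1}<t\le c_k),\qquad 0=c_0<c_1<\dots<c_q<\tau,\quad c_{q+1}=\infty .
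\]
We set $\Lambda(t)=\int_0^t\lambda$, $c=(c_1,\dots,c_q)$ and $\theta=(a_1,\dots,a_{q+1},\beta)$. For a fixed $M$, let $\Theta_q$ be the set of $\vt=(\theta,c)$ with $q$ cuts and all coordinates of $\theta$ in $[-M,M]$. True values carry a star, and $\lambda_k^*=\exp(a_k^*)$.

For a function $\varphi$, let $\av\varphi$ be the average of $\varphi$ over $(L,R]$ if $L<R<\infty$, the value $\varphi(T)$ if $L=R$, and $0$ if $R=\infty$. For a set $U$, $\av U$ is this quantity for the indicator of $U$. Up to a term free of $\vt$, the log-likelihood of one observation is
\begin{align}\label{eq:h}
h_\vt=-e^{\beta Z}\Lambda(L)+\delta\Big\{\beta Z+\log\av\lambda+g\big(e^{\beta Z}(\Lambda(R)-\Lambda(L))\big)\Big\},\qquad g(x)=\log\frac{1-e^{-x}}{x},
\end{align}
with $g(0)=0$. This formula covers exact and censored observations alike. We write $h^*=h_{\vt^*}$ and denote by $\ell_n(\vt)$ the sum of $h_\vt-h^*$ over the sample. Maximising $\ell_n$ is the same as maximising the observed likelihood. The following assumptions are made.
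\begin{enumerate}[(H1)]
\item $Z$ is bounded, with a law that does not depend on $n$ and a non-singular covariance matrix. The case without covariates is allowed.
\item $T$ and $\V$ are independent given $Z$. The law of $\V$ given $Z$ is free of $\vt$ and may depend on $n$. For each non-empty open interval $J\subset(0,\tau)$ there is $\eta_J>0$ such that $\Pb[\V\cap J\ne\emptyset\mid Z]\ge\eta_J$ almost surely for all large $n$.
\item $q^*\ge1$ and $\theta^*$ are fixed, the coordinates of $\theta^*$ lie in $(-M,M)$, and $a_k^*\ne a_{k+1}^*$ for all $k$. The cuts $c^*$ may depend on $n$, and converge to $c^\infty$ with $0<c_1^\infty<\dots<c_{q^*}^\infty<\tau$.
\end{enumerate}
The ability of the inspection scheme to distinguish a cut at $s$ from a cut at $t$ is measured by
\[
D_n(s,t)=\E\big[\av{(s\wedge t,s\vee t]}^2\big].
\]
This is the mean square of the fraction of the observed interval that lies between $s$ and $t$. Since $h_\vt$ is bounded, computing $D_n$ under another parameter changes it by at most a constant factor.

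\section{Estimation procedure on a fine grid}\label{sec:est}

\subsection{The adaptive ridge criterion}

Take a grid of $K_n$ points of $(0,\tau)$ as cuts, and let $\Delta_j=a_{j+1}-a_j$. The adaptive ridge algorithm alternates between maximising the log-likelihood minus $(\pen/2)\sum_jw_j\Delta_j^2$ and setting $w_j=(\Delta_j^2+\varepsilon^2)^{-1}$. By concavity of the logarithm, it is a minorise-maximise algorithm (see~\cite{abergel}) for
\begin{align}\label{eq:crit}
\ell_n(\vt)-\pen\sum_{j=1}^{K_n}\psi(\Delta_j),\qquad\psi(x)=\tfrac12\log(1+x^2/\varepsilon^2).
\end{align}
We take any global maximiser of~\eqref{eq:crit} over $\theta\in[-M,M]^{K_n+1+d_Z}$. As in~\cite{BLN}, the grid points at which $\Delta_j^2/(\Delta_j^2+\varepsilon^2)>0.99$ are retained, and the model is refitted without penalty. The retained cuts are denoted by $\hat c$ and their number by $\hat q$. If $\hat\theta(c)$ is a maximum likelihood estimator with cuts $c$ and coordinates in $[-M,M]$, the final estimator is $\hat\theta=\hat\theta(\hat c)$.

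\subsection{Choice of the grid and of the penalty term}

The tuning parameters are assumed to satisfy:
\begin{enumerate}[(H1)]
\setcounter{enumi}{3}
\item $\pen\to\infty$, $\pen/\sqrt n\to0$, $\varepsilon\le(nK_n)^{-2}$ and $\log(1/\varepsilon)=O(\log n)$.
\item For each $k$ there is a grid point $c_k^{\rm g}$ with $nD_n(c_k^*,c_k^{\rm g})\to0$.
\end{enumerate}
Because $D_n(s,t)=O(|s-t|)$, every grid of mesh $o(1/n)$ satisfies (H5). For instance, $n^2$ equally spaced points with $\varepsilon=n^{-6}$ and $\pen=\log n$ are suitable for all true cuts and all inspection schemes. A fixed grid containing the true cuts also satisfies (H5).

\section{Asymptotic results}\label{sec:asym}

The oracle estimator is $\hat\theta(c^*)$. An estimator $\tilde\theta$ is said to have the \emph{oracle property} if $\sqrt n(\tilde\theta-\hat\theta(c^*))\to0$ in probability. Statements on $\hat\theta$ and $\hat c$ refer to the event $\{\hat q=q^*\}$.

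\subsection{General inspection schemes}

We introduce
\[
\Sigma_n=-\E[\nabla_\theta^2h^*],\qquad b_n(c)=\E[\nabla_\theta h_{\theta^*,c}].
\]
It is shown in the proofs that the eigenvalues of $\Sigma_n$ are bounded away from $0$ and $\infty$, and that $b_n(c)=O(|c-c^*|)$.

\begin{thm}\label{th:1}
Assume (H1)--(H5).
\begin{enumerate}
\item $\Pb[\hat q=q^*]\to1$. The quantities $\sqrt n(\hat\theta-\theta^*)$, $\sqrt n(\hat c-c^*)$ and $nD_n(c_k^*,\hat c_k)$ are bounded in probability.
\item $\sqrt n\,\Sigma_n^{1/2}(\hat\theta(c^*)-\theta^*)$ converges in distribution to a standard Gaussian vector, and
\[
\sqrt n\big(\hat\theta-\hat\theta(c^*)\big)=\sqrt n\,\Sigma_n^{-1}b_n(\hat c)+\oP(1).
\]
\item Suppose that the grid has mesh $o(1/n)$. For $u\in\mathbb R^{q^*}$, let $\Pb_u$ be the law of the sample under $(\theta^*,c^\infty+u/\sqrt n)$. The following statements are equivalent.
\begin{enumerate}[(a)]
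\item $nD_n(c_k^\infty+x/\sqrt n,\,c_k^\infty+y/\sqrt n)\to\infty$ for every $k$ and all real $x\ne y$.
\item $\hat\theta$ has the oracle property under $\Pb_u$ for every $u$.
\item There exists a sequence of estimators that has the oracle property under $\Pb_u$ for every $u$.
\end{enumerate}
\end{enumerate}
\end{thm}

On a fixed grid containing the true cuts, part~1 gives $\Pb[\hat c=c^*]\to1$ and part~2 gives the oracle property. These are the conclusions of Theorem~5.1 of~\cite{BLN}. That theorem concerns a single reweighting step, and it assumes a non-singular information matrix where we assume (H2). Note that the oracle variance of $\hat\beta$ is the $\beta$ block of $\Sigma_n^{-1}$, and that of the baseline inside the $k$th piece is $(\lambda_k^*)^2(\Sigma_n^{-1})_{k,k}$. These expressions should replace the ones in~\cite{BLN}, where blocks of the information matrix are inverted.

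Part~3 shows that, for unknown locations, the oracle property is determined by the inspection scheme alone. It does not require exact observations. Suppose that, with probability bounded away from zero, $\bar V$ exceeds a fixed time beyond $c_{q^*}^\infty$ and all gaps in $\V$ are shorter than $\omega_n$. On this event $\av U$ vanishes unless $T$ is within $\omega_n$ of $U$. By~\eqref{eq:mean} below and the Cauchy--Schwarz inequality, $D_n(s,t)$ is then at least of order $|s-t|^2/(|s-t|+\omega_n)$ near the cuts. Hence (a) holds as soon as $\omega_n\to0$, however slowly.

\subsection{A bounded number of visits and the inclusion of exact observations}

We now consider the following scheme.
\begin{enumerate}[(H1)]
\setcounter{enumi}{5}
\item The cuts $c^*$ are fixed. Each individual has visits $0<V_1<\dots<V_\nu\le\tau$, where $\nu\ge1$ is random and bounded. The joint law of the visits and $Z$ does not depend on $n$, and the visits alone satisfy (H2). The variable $V_1$, and each pair $(V_j,V_{j+1})$ on $\{\nu>j\}$, have bounded densities. Independently of everything else, $\V=[0,V_\nu]$ with probability $m_n/n$, and $\V=\{0,V_1,\dots,V_\nu\}$ otherwise.
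\end{enumerate}
Here $m_n\in[0,n]$ is arbitrary. The simulation scenario of~\cite{BLN} without exact data is of this type with $m_n=0$. We set
\[
r_n=\sqrt n+m_n,\qquad\gamma_n=\sqrt n/r_n .
\]
A superscript $\circ$ refers to the scheme with visits only. Under that scheme the score for the cuts is the vector $\sigma$ with coordinates
\[
\sigma_k=(\lambda_k^*-\lambda_{k+1}^*)e^{\beta^*Z}\bigg\{\frac{\delta\,I(L<c_k^*<R)}{\exp\big(e^{\beta^*Z}(\Lambda^*(R)-\Lambda^*(L))\big)-1}-I(c_k^*<L)\bigg\}.
\]
Define
\[
\Gamma=\E^\circ[\nabla_\theta h^*\sigma^\top],\qquad\Omega=\E^\circ[\sigma\sigma^\top],\qquad B=(\Sigma^\circ)^{-1}\Gamma,\qquad\tilde\Omega=\Omega-\Gamma^\top B .
\]
These matrices will be shown to be finite, with $\tilde\Omega$ positive definite.

Let $\gamma\in[0,1]$ and $y_k=\E[e^{\beta^*Z}I(T\wedge V_\nu>c_k^*)]$. Let $\Pi_1,\dots,\Pi_{q^*}$ be independent Poisson processes on $\mathbb R$, where $\Pi_k$ has intensity $(1-\gamma)y_k\lambda_k^*$ on $(-\infty,0)$ and $(1-\gamma)y_k\lambda_{k+1}^*$ on $(0,\infty)$. Write $\Pi_k(x)$ for the number of points in $(0,x]$ if $x\ge0$, and for minus the number of points in $(x,0]$ if $x<0$. Finally put
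\begin{align}\label{eq:N}
N(u)=\sum_{k=1}^{q^*}\Big\{(a_k^*-a_{k+1}^*)\Pi_k(u_k)-(1-\gamma)y_k(\lambda_k^*-\lambda_{k+1}^*)u_k\Big\},
\end{align}
where each summand is given, at its jumps, the larger of its two one-sided limits.

\begin{thm}\label{th:2}
Assume (H1)--(H4) and (H6), and let the grid have mesh $o(1/r_n)$.
\begin{enumerate}
\item (H5) holds and $\hat c-c^*=\OP(1/r_n)$. Condition (a) of Theorem~\ref{th:1} holds if and only if $m_n/\sqrt n\to\infty$.
\item Suppose that $\gamma_n\to\gamma$ and that $m_n/n$ converges, so that $\Sigma_n$ has a limit $\Sigma$. Let $\xi\sim\mathcal N(0,\Sigma^{-1})$, $\tilde W\sim\mathcal N(0,\tilde\Omega)$ and $N$ be independent. The function
\[
u\mapsto\gamma u^\top\tilde W-\tfrac12\gamma^2u^\top\tilde\Omega u+N(u)
\]
has almost surely a unique maximiser $\hat u$, and
\[
\big(\sqrt n(\hat\theta-\theta^*),\ r_n(\hat c-c^*)\big)\longrightarrow(\xi-\gamma B\hat u,\ \hat u)\quad\text{in distribution.}
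\]
\item No column of $B$ is zero. In the setting of part~2, if $\gamma>0$ and $B^\top x\ne0$, the Wald interval for $x^\top\theta^*$ that treats $\hat c$ as fixed has a limiting coverage strictly below its nominal level. There are schemes with $m_n=0$ for which this coverage, for a regression coefficient, is arbitrarily close to zero.
\end{enumerate}
\end{thm}

Three regimes appear. If $m_n=o(\sqrt n)$, then $\gamma=1$ and $N=0$. The limit is Gaussian, and the variance of $\hat\theta$ is $\Sigma^{-1}+B\tilde\Omega^{-1}B^\top$, which is the $\theta$ block of the inverse information when the cuts are counted as parameters. If $m_n/\sqrt n\to\infty$, then $\gamma=0$. The cuts converge at rate $m_n$ and the oracle law holds, even when the proportion of exact observations tends to zero. If $m_n$ is of order $\sqrt n$, both types of data contribute to the location of the cuts, and the Poisson processes enter the limit law of $\hat\theta$. In each regime, the law of the estimated baseline at a time that is not a cut follows by the delta method.

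\subsection{Confidence intervals}

The law in Theorem~\ref{th:2} depends on the regime and on several unknown quantities. None of them needs to be estimated. Let $\pi_n$ be the probability measure on $\Theta_{\hat q}$ whose Lebesgue density is proportional to the observed likelihood. Let $\phi$ be a non-zero linear function of $\theta$, or one of the cuts. Denote by $\mathrm{CI}_n$ the interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\phi$ under $\pi_n$, where $0<\alpha<1$.

\begin{thm}\label{th:3}
Under the assumptions of Theorem~\ref{th:2}, for every sequence $m_n\in[0,n]$:
\begin{enumerate}
\item $\Pb[\phi(\vt^*)\in\mathrm{CI}_n]\to1-\alpha$. The length of $\mathrm{CI}_n$ is $\OP(n^{-1/2})$ for a linear function of $\theta$, and $\OP(1/r_n)$ for a cut.
\item If $m_n/\sqrt n\to\infty$ and $\phi$ is a linear function of $\theta$, the endpoints of $\mathrm{CI}_n$ differ by $\oP(n^{-1/2})$ from those of the Wald interval computed with the true cuts.
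\end{enumerate}
\end{thm}

Thus integration over the cuts restores the coverage when the oracle property fails, and costs nothing asymptotically when it holds. The invariance argument behind this result goes back to Pitman~\cite{pitman}. The analysis of integrated likelihoods through the limiting likelihood ratio is due to~\cite{IH}, and posterior quantiles were shown to give valid intervals for a class of models with discontinuous densities in~\cite{CH}. Theorem~\ref{th:3} establishes this validity across the transition described in Theorem~\ref{th:2}, after selection of the number of cuts.

\section{Conclusion}

The adaptive ridge criterion recovers a piecewise constant baseline without prior knowledge of the cuts. Whether the selected cuts can then be treated as fixed depends on the inspection scheme through $D_n$ only. This is legitimate when visits become dense or when many more than $\sqrt n$ individuals are observed continuously. With a bounded number of visits and fewer exact observations it is not, and no other estimator can remove the cost of locating the cuts.

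The results concern the global maximiser of~\eqref{eq:crit} over a bounded set of parameters, with deterministic tuning. We do not prove that the reweighting iterations reach this maximiser. The choice of the penalty by the BIC, a growing number of true cuts and the cure model of~\cite{BLN} are not covered.

\clearpage
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}
\appendix
\renewcommand{\thesection}{A.\arabic{section}}

\section{Preliminary results}

In this section (H1)--(H3) are assumed and $n$ is large. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line. The empirical process is denoted by $\mathbb G_n$, the Lebesgue measure of a set $U$ by $|U|$, and the $k$th unit vector by $e_k$. Fix $\tau'\in(c_{q^*}^\infty,\tau)$. By (H2), $\Pb[\bar V>\tau']\ge\kappa$.

Given $(\V,Z)$, the density of $T$ is bounded above and below on $(0,\tau]$. Moreover $\av U$, seen as a function of $T$, has Lebesgue integral $|U\cap(0,\bar V]|$. Therefore
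\begin{align}\label{eq:mean}
\kappa\,|U\cap(0,\bar V]|\le\E[\av U\mid\V,Z]\le C|U|.
\end{align}
Jensen's inequality and $\av U\le1$ give
\begin{align}\label{eq:D}
\kappa|s-t|^2\le D_n(s,t)\le C|s-t|,
\end{align}
where the lower bound holds if $s,t\le\tau'$ or if $s$ is a true cut. Since $\av U$ is non-negative and additive in $U$, the function $D_n$ is continuous and $D_n(s,t)+D_n(t,t')\le D_n(s,t')$ for $s\le t\le t'$.

The function $g$ in~\eqref{eq:h} is smooth on $[0,\infty)$, and $\av\lambda\in[e^{-M},e^M]$ when $\delta=1$. So $h_\vt$ is bounded, and for any two parameters, with a constant independent of their numbers of cuts,
\begin{align}\label{eq:lip0}
|h_\vt-h_{\vt'}|\le C\Big(|\beta-\beta'|+\int_0^\tau|\lambda-\lambda'|+\av{|\lambda-\lambda'|}\Big).
\end{align}
On $\Theta_{q^*}$, with $U_k$ the interval between $c_k$ and $c_k'$, this gives
\begin{align}\label{eq:lip}
|h_\vt-h_{\vt'}|\le C\Big(|\theta-\theta'|+|c-c'|+\sum_k\av{U_k}\Big).
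\end{align}
On $\Theta_{q^*}$, $h_\vt$ is a smooth function of $\theta$, of the lengths $|(c_{k-1},c_k]\cap(0,L]|$ and of the fractions $\av{(c_{k-1},c_k]}$, with uniformly bounded derivatives of each order. Hence~\eqref{eq:lip} also holds for $\nabla_\theta h$ and $\nabla_\theta^2h$, and the third derivatives in $\theta$ are bounded. As $b_n(c^*)=0$, we obtain $|b_n(c)|\le C|c-c^*|$ from~\eqref{eq:mean}.

Let $d^2(\vt)=\E[(e^{(h_\vt-h^*)/2}-1)^2]$ be the squared Hellinger distance. Since $h_\vt-h^*$ is bounded and $\E e^{h_\vt-h^*}=1$,
\begin{align}\label{eq:hell}
\kappa d^2\le\E(h_\vt-h^*)^2\le Cd^2,\qquad-Cd^2\le\E(h_\vt-h^*)\le-d^2,\qquad\E e^{2(h_\vt-h^*)}\le1+Cd^2.
\end{align}
In particular, for deterministic $\vt_n$, $\ell_n(\vt_n)$ is $\OP(1)$ if $nd^2(\vt_n)=O(1)$, and $\oP(1)$ if $nd^2(\vt_n)\to0$. On $\Theta_{q^*}$ we define
\[
\rho^2(\vt)=|\theta-\theta^*|^2+\sum_kD_n(c_k^*,c_k).
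\]

\begin{lem}\label{lem:id}
\begin{enumerate}[(a)]
\item Suppose that, along a subsequence, $\vt_n$ has at most $Q$ cuts and $d(\vt_n)\to0$. Then its log-baseline eventually has at least $q^*$ jumps of size at least $\min_k|a_{k+1}^*-a_k^*|/(2Q)$. If $\vt_n\in\Theta_{q^*}$, then $\vt_n-\vt^*\to0$.
\item $\kappa\rho^2\le d^2\le C\rho^2$ on $\Theta_{q^*}$.
\end{enumerate}
\end{lem}

\noindent\textsc{Proof.} Put $\chi_z(t)=e^{\beta z}\Lambda(t)-e^{\beta^*z}\Lambda^*(t)$. Adding $\V$ to the data does not change the likelihood ratio. Given $(\V,Z)$, the observation determines $I(T>t)$ for each $t\in\V$. The conditional Hellinger distance dominates the conditional total variation distance, and so is at least $\kappa|\chi_Z(t)|$ for each such $t$. By (H2), for every non-empty open interval $J\subset(0,\tau)$,
\begin{align}\label{eq:chi}
\E\Big[\inf_J\chi_Z^2\Big]\le Cd^2/\eta_J .
\end{align}

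(a) The functions $\chi_Z$ are uniformly Lipschitz. Applying~\eqref{eq:chi} to the intervals of an arbitrarily fine fixed partition, we get $\E[\sup_{[0,\tau]}\chi_Z^2]\to0$. At $t=\tau$ this shows that $(\beta-\beta^*)Z+\log(\Lambda(\tau)/\Lambda^*(\tau))\to0$ in $L_2$. By (H1), $\beta\to\beta^*$, and then $\Lambda-\Lambda^*\to0$ uniformly on $[0,\tau]$. Pass to any further subsequence along which the number of cuts is constant and the levels and cuts converge. The limiting baseline equals, almost everywhere on $[0,\tau]$, the one with levels $a^*$ and cuts $c^\infty$. For each $k$, the sum of the jumps whose positions tend to $c_k^\infty$ therefore tends to $a_{k+1}^*-a_k^*$. Both claims follow.

(b) The upper bound follows from~\eqref{eq:D}, \eqref{eq:lip} and~\eqref{eq:hell}. By (a) and the boundedness of $\rho$, it suffices to prove the lower bound in a small fixed neighbourhood of $\vt^*$.

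In the $k$th piece of $(0,\tau)$ defined by $c^\infty$, fix two open intervals $J_k,J_k'$ at positive distance from each other and from the ends of the piece. The function $\chi_z$ is affine on the convex hull of $J_k\cup J_k'$. Its slope and its values there are thus bounded by $C(\inf_{J_k}|\chi_z|+\inf_{J_k'}|\chi_z|)$. The slope is $e^{a_k+\beta z}-e^{a_k^*+\beta^*z}$, so~\eqref{eq:chi} gives $\E(a_k-a_k^*+(\beta-\beta^*)Z)^2\le Cd^2$. Hence $|\theta-\theta^*|\le Cd$ by (H1). For $t\in J_{k+1}$ it follows that $|\Lambda(t)-\Lambda^*(t)|\le Cd$, while
\[
\Lambda(t)-\Lambda^*(t)=\sum_{j\le k}(\lambda_j^*-\lambda_{j+1}^*)(c_j-c_j^*)+O(|\theta-\theta^*|).
\]
By induction on $k$, $|c-c^*|\le Cd$.

It remains to bound $D_n$. Let $U_k$ be the interval between $c_k$ and $c_k^*$. All terms of~\eqref{eq:h} other than $\delta\log\av\lambda$ differ by $O(d)$ from their true values, so $|\av{\lambda-\lambda^*}|\le C(|h_\vt-h^*|+d)$. Also
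\[
\av{\lambda-\lambda^*}=\sum_k\pm(\lambda_k^*-\lambda_{k+1}^*)\av{U_k}+O(d).
\]
If at most one $\av{U_k}$ is non-zero, we deduce that $\av{U_k}\le C(|h_\vt-h^*|+d)$ for all $k$. Otherwise $R-L\ge\kappa$, and every $\av{U_k}$ is at most $C|c-c^*|\le Cd$. Squaring and taking expectations gives $D_n(c_k^*,c_k)\le Cd^2$.\eop

We shall use the following maximal inequality~\cite[Corollary~19.35]{vdv}. If a class $\mathcal F$ has envelope $F_0$ and $L_2$ bracketing numbers $N_{[\,]}(\cdot,\mathcal F)$, then for a universal constant $C$,
\begin{align}\label{eq:max}
\E\sup_{f\in\mathcal F}|\mathbb G_nf|\le C\int_0^{\|F_0\|_2}\sqrt{1+\log N_{[\,]}(x,\mathcal F)}\,dx .
\end{align}
Part (a) of the next lemma is a bracketing bound in the spirit of~\cite{wong}.

\begin{lem}\label{lem:bound}
\begin{enumerate}[(a)]
\item With probability tending to one, $\ell_n(\vt)\le-nd^2(\vt)+C(q+1)\log n$ for all $q\ge0$ and all $\vt\in\Theta_q$.
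\item There are random variables $Y_n=\OP(1)$ such that $\ell_n\le Y_n-\kappa n\rho^2$ on $\Theta_{q^*}$.
\end{enumerate}
\end{lem}

\noindent\textsc{Proof.} (a) Divide the range of each coordinate of $\Theta_q$ into $n$ equal parts. This gives at most $n^{2q+1+d_Z}$ cells. Within a cell the baselines differ by $O(1/n)$ outside a common set $U$ with $|U|\le q\tau/n$. By~\eqref{eq:lip0} and~\eqref{eq:mean}, the oscillation of $h_\vt$ over the cell has expectation at most $C(q+1)/n$. Let $\bar d$ be the supremum of $d$ over the cell. Since $\E e^{(h_\vt-h^*)/2}=1-d^2(\vt)/2$,
\[
\E\sup_{\rm cell}e^{(h_\vt-h^*)/2}\le1-\bar d^2/2+C(q+1)/n .
\]
By independence and Markov's inequality,
\[
\Pb\Big[\sup_{\rm cell}\ell_n>-n\bar d^2+C'(q+1)\log n\Big]\le\big(e^Cn^{-C'/2}\big)^{q+1}.
\]
For $C'$ large, the sum over all cells and all $q$ tends to zero.

(b) Let $r\le r_0$, with $r_0$ small, and $0<x\le1$. The set $\{t:D_n(c_k^*,t)\le r^2\}$ is a subinterval of $(0,\tau')$. By continuity and superadditivity of $D_n$, it can be split into at most $2x^{-2}+2$ intervals $U$ with $\E\av U^2\le x^2r^2$. By~\eqref{eq:D}, each has length at most $Cxr$. Cover $\{|\theta-\theta^*|\le r\}$ by cubes of side $xr$. Then~\eqref{eq:lip} shows that the class $\{h_\vt-h^*:\rho(\vt)\le r\}$ is covered by $(C/x)^C$ brackets of size $Cxr$, and has an envelope of norm at most $Cr$. From~\eqref{eq:max},
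\begin{align}\label{eq:mod}
\E\sup_{\rho(\vt)\le r}|\mathbb G_n(h_\vt-h^*)|\le Cr .
\end{align}
The same bound holds for $\nabla_\theta h$ and $\nabla^2_\theta h$ in place of $h$.

By~\eqref{eq:hell} and Lemma~\ref{lem:id}, $\E\ell_n\le-2\kappa_0n\rho^2$ for some $\kappa_0>0$. Consider a shell $2^{j-1}<\sqrt n\rho\le2^j$ with $2^j\le r_0\sqrt n$. By~\eqref{eq:mod}, the probability that $\ell_n-\E\ell_n>\kappa_0n\rho^2$ somewhere on it is at most $C2^{-j}$. The sum over $j>j_0$ is small when $j_0$ is large. On $\{\sqrt n\rho\le2^{j_0}\}$, \eqref{eq:mod} gives $\sup|\ell_n-\E\ell_n|=\OP(1)$. The remaining parameters have $\rho>r_0/2$, and for them the claim follows from (a) and Lemma~\ref{lem:id}(b).\eop

Let $W_n=\mathbb G_n\nabla_\theta h^*$. Its covariance matrix is $\Sigma_n$. Letting $\theta\to\theta^*$ with $c=c^*$ in Lemma~\ref{lem:id}(b) and~\eqref{eq:hell} shows that the eigenvalues of $\Sigma_n$ lie in $[\kappa,C]$. The scores are bounded, so $\Sigma_n^{-1/2}W_n$ is asymptotically standard Gaussian by Lindeberg's theorem.

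\begin{lem}\label{lem:exp}
For each $A$, uniformly in $|w|\le A$ and $|c-c^*|\le A/\sqrt n$,
\begin{align}\label{eq:quad}
\ell_n(\theta^*+w/\sqrt n,c)=\ell_n(\theta^*,c)+w^\top\big(W_n+\sqrt n\,b_n(c)\big)-\tfrac12w^\top\Sigma_nw+\oP(1).
\end{align}
If $\tilde c$ is a possibly random vector of $q^*$ cuts with $\ell_n(\hat\theta(\tilde c),\tilde c)\ge-\OP(1)$, then $n\rho^2(\hat\theta(\tilde c),\tilde c)=\OP(1)$ and
\begin{align}\label{eq:lin}
\sqrt n(\hat\theta(\tilde c)-\theta^*)=\Sigma_n^{-1}\big(W_n+\sqrt n\,b_n(\tilde c)\big)+\oP(1).
\end{align}
\end{lem}

\noindent\textsc{Proof.} For these $c$, $\rho(\theta^*,c)=O(n^{-1/4})$ by~\eqref{eq:D}. The versions of~\eqref{eq:mod} and~\eqref{eq:lip} for the derivatives give, uniformly,
\[
n^{-1/2}\nabla_\theta\ell_n(\theta^*,c)=W_n+\sqrt n\,b_n(c)+\oP(1),\qquad n^{-1}\nabla_\theta^2\ell_n(\theta^*,c)=-\Sigma_n+\oP(1).
\]
The third derivatives are bounded, so Taylor's formula yields~\eqref{eq:quad}. The bound on $n\rho^2$ follows from Lemma~\ref{lem:bound}(b). Together with~\eqref{eq:D}, it shows that $\sqrt n(\tilde c-c^*)$, $\sqrt n\,b_n(\tilde c)$ and $\sqrt n(\hat\theta(\tilde c)-\theta^*)$ are $\OP(1)$. Comparing the values of~\eqref{eq:quad} at this last vector and at the maximiser of its quadratic part gives~\eqref{eq:lin}.\eop

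The last lemma shows that a misplaced cut biases the score, whatever the inspection scheme.

\begin{lem}\label{lem:bias}
For each $k$ and all small $|s|$, $|b_n(c^*+se_k)|\ge\kappa|s|$.
\end{lem}

\noindent\textsc{Proof.} Let a prime refer to the parameter $(\theta^*,c^*+se_k)$, and put $H=e^{\beta^*Z}\Lambda'$. The sum of the scores for $a_1,\dots,a_{q^*+1}$ at this parameter is the score for multiplying the hazard by a constant, namely $\E'[1-H(T)\mid L,R,\V,Z]$. Given $(\V,Z)$, write it as $\varphi(T)$. The function $\varphi$ is bounded, and it is non-increasing because it is obtained by averaging $1-H$ over intervals. It is at least $1-H(\bar V)$ on $(0,\bar V]$ and equals $-H(\bar V)$ beyond $\bar V$. The positive measure $-d\varphi$ thus has mass at least one at $\bar V$ when $\bar V>0$.

Let $S^*$ and $S'$ be the two conditional survival functions. As $\E'[\varphi(T)\mid\V,Z]=0$, integration by parts gives
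\[
\E[\varphi(T)]=\E\int\big(S^*(t\mid Z)-S'(t\mid Z)\big)\,d\varphi(t).
\]
Only one cut has moved, so $S^*-S'$ does not change sign as $t$ and $Z$ vary. Its absolute value is at least $\kappa|s|$ on $[\tau',\tau]$. Hence $|\E\varphi(T)|\ge\kappa|s|\,\Pb[\bar V>\tau']$. Finally, $\E\varphi(T)$ is a sum of coordinates of $b_n(c^*+se_k)$.\eop

\section{Proof of Theorem~\ref{th:1}}

\noindent\textsc{Proof of 1.} Put $\varpi=\pen\log(1/\varepsilon)$. By (H4), $\pen+\log n=o(\varpi)$ and $\varpi=o(n)$. Since $\varepsilon\le n^{-2}$,
\begin{align}\label{eq:price}
\pen\,\psi(x)\ge\varpi/2\ \text{ if }|x|\ge1/n,\qquad\pen\,\psi(x)=\varpi+O(\pen)\ \text{ if }\kappa\le|x|\le2M.
\end{align}

We first show that the jumps of the maximiser of~\eqref{eq:crit} are either negligible or large. Suppose that $\Delta_j\ne0$, and let $0<t<|\Delta_j|$. Apply to all the levels the map
\[
a\mapsto a-\min\big\{t,\,(a-\min(a_j,a_{j+1}))_+\big\}.
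\]
This map preserves $[-M,M]$, increases no jump in absolute value, and reduces $|\Delta_j|$ by $t$. By~\eqref{eq:lip0}, it changes $\ell_n$ by at most $Cnt$. Optimality gives, as $t\to0$,
\[
\pen\,|\Delta_j|/(\Delta_j^2+\varepsilon^2)\le Cn .
\]
So either $|\Delta_j|<\varepsilon$ or $|\Delta_j|\ge\pen/(2Cn)\ge1/n$. As $\sqrt{99}\,\varepsilon<1/n$, the retained cuts are exactly those of the second kind.

On each interval between retained cuts, replace all the levels by the first one. This defines $\vt'=(\theta',\hat c)\in\Theta_{\hat q}$. No level moves by more than $K_n\varepsilon\le n^{-2}$. Therefore $\ell_n$ changes by $O(1/n)$, and the jumps of $\vt'$ are within $2n^{-2}$ of the retained $\Delta_j$.

We now compare the maximiser with $(\theta^*,c^{\rm g})$. By (H5) and Lemma~\ref{lem:id}(b), $\ell_n(\theta^*,c^{\rm g})=\oP(1)$. By~\eqref{eq:price} and Lemma~\ref{lem:bound}(a), with probability tending to one,
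\begin{align}\label{eq:comp}
nd^2(\vt')+\pen\sum_{j\text{ retained}}\psi(\Delta_j)\le q^*\varpi+C\,\pen+C(\hat q+1)\log n .
\end{align}
The penalty on the left is at least $\hat q\varpi/2$. It follows that $\hat q\le2q^*$ and $d^2(\vt')\le C\varpi/n\to0$. By Lemma~\ref{lem:id}(a), at least $q^*$ retained jumps are bounded away from zero. The penalty on the left of~\eqref{eq:comp} is then at least $q^*\varpi-C\,\pen+(\hat q-q^*)\varpi/2$. This forces $\hat q=q^*$, and Lemma~\ref{lem:id}(a) gives $\vt'-\vt^*\to0$ in probability.

Finally, let $\bar\vt=(\bar\theta,\bar c)$ maximise $\ell_n$ over the elements of $\Theta_{q^*}$ whose cuts lie on the grid. Since $\ell_n(\bar\vt)\ge\ell_n(\theta^*,c^{\rm g})=\oP(1)$, Lemma~\ref{lem:bound}(b) gives $\bar\theta-\theta^*=\OP(n^{-1/2})$. We have $|\psi'(x)|\le1/|x|$, and the jumps of both $\vt'$ and $\bar\vt$ converge to the true non-zero jumps. Comparing the maximiser of~\eqref{eq:crit} with $\bar\vt$ thus yields
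\[
\ell_n(\vt')\ge\ell_n(\bar\vt)-C\,\pen\,|\theta'-\bar\theta|-\oP(1).
\]
By Lemma~\ref{lem:bound}(b) and $\pen=o(\sqrt n)$, we get $\kappa n|\theta'-\theta^*|^2\le\OP(1)+o(\sqrt n)|\theta'-\theta^*|$. Hence $\theta'-\theta^*=\OP(n^{-1/2})$ and $\pen\,|\theta'-\bar\theta|=\oP(1)$. Refitting can only increase the likelihood, so
\begin{align}\label{eq:near}
\ell_n(\hat\theta,\hat c)\ge\ell_n(\bar\vt)-\oP(1)\ge-\oP(1).
\end{align}
The rates now follow from Lemma~\ref{lem:exp} and~\eqref{eq:D}.

\medskip\noindent\textsc{Proof of 2.} Apply~\eqref{eq:lin} to $\tilde c=c^*$ and, using~\eqref{eq:near}, to $\tilde c=\hat c$.

\medskip\noindent\textsc{Proof of 3.} Under each $\Pb_u$, (H1)--(H5) hold with $c^*=c^\infty+u/\sqrt n$. Assume (a) and let $x>0$. By monotonicity of $D_n$, the event $|\hat c_k-c_k^*|>x/\sqrt n$ implies
\[
nD_n(c_k^*,\hat c_k)\ge\min_\pm nD_n(c_k^*,c_k^*\pm x/\sqrt n).
\]
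The right-hand side tends to infinity, so part~1 gives $\sqrt n(\hat c-c^*)=\oP(1)$. Part~2 and $|b_n(c)|\le C|c-c^*|$ then give (b). Clearly (b) implies (c).

Suppose that (c) holds and (a) fails. We work along a subsequence on which the quantity in (a) is bounded, for some $k$ and $x\ne y$. Take $c^*=c^\infty+xe_k/\sqrt n$ as the true cuts, and put $c'=c^\infty+ye_k/\sqrt n$. By Lemma~\ref{lem:id}(b), $nd^2(\theta^*,c')=O(1)$. By~\eqref{eq:hell}, the likelihood ratio of the two sample laws has a bounded second moment. The same is true with their roles exchanged, so the two laws are mutually contiguous.

The estimator in (c) is within $\oP(n^{-1/2})$ of $\hat\theta(c^*)$ under the first law and of $\hat\theta(c')$ under the second. By contiguity, $\sqrt n(\hat\theta(c')-\hat\theta(c^*))=\oP(1)$ under the first law. Since $\ell_n(\theta^*,c')=\OP(1)$, \eqref{eq:lin} applies to $c'$ and shows that $\sqrt n\,b_n(c')\to0$. But $\sqrt n\,|b_n(c')|\ge\kappa|x-y|$ by Lemma~\ref{lem:bias}, a contradiction.\eop

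\section{The local likelihood under (H6)}\label{sec:local}

\noindent\textsc{Individuals seen at visits only.} Let $F=1+\sum_k\delta I(L<c_k^*<R)/(R-L)$, so that $|\sigma|\le CF$. Given the visits and $Z$, the probability that $T\in(V_j,V_{j+1}]$ is at most $C(V_{j+1}-V_j)$. On $\{0<L<R<\infty\}$, the pair $(L,R)$ therefore has a density at most $C(l'-l)$ at $(l,l')$. The function $(l'-l)^{-1}$ is integrable over $\{0<l<c_k^*<l'<\tau\}$, and $F$ is bounded on $\{L=0\}$. Hence $\E^\circ F^2<\infty$.

Put $\zeta_s=h_{\theta^*,c^*+s}-h^*-s^\top\sigma$ for $|s|\le r$, with $r$ small. Let $E_r$ be the event that $L$ or $R$ is within $r$ of a true cut; its probability is $O(r)$. Outside $E_r$, $\Lambda(L)$ is affine in $s$ with bounded slopes, and so is $\Lambda(R)$ when $\delta=1$, while $\av\lambda$ is affine with slopes $O(F)$. There $|\zeta_s|\le CrF\min(1,rF)$. On $E_r$, \eqref{eq:lip} gives $|\zeta_s|\le CrF+C\delta\min(1,r/(R-L))$, and
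\[
\E^\circ\big[\delta I(E_r)\min(1,r/(R-L))^2\big]\le Cr^3+Cr\int_0^\tau x\min(1,r^2/x^2)\,dx=O(r^3\log(1/r)).
\]
By dominated convergence for the other terms,
\begin{align}\label{eq:rem}
\E^\circ\sup_{|s|\le r}\zeta_s^2=o(r^2).
\end{align}

We draw several consequences. By~\eqref{eq:rem} and~\eqref{eq:lip} for $\nabla_\theta h$, the map $\vt\mapsto h_\vt$ is differentiable in $L_2(\Pb^\circ)$ at $\vt^*$, with derivative $(\nabla_\theta h^*,\sigma)$. Lemma~\ref{lem:id}(b) and~\eqref{eq:D} show that the second moment matrix of this vector is positive definite, and so is its Schur complement $\tilde\Omega$. Lemma~\ref{lem:id}(b) also gives $D^\circ(c_k^*,t)\le C|t-c_k^*|^2$. From~\eqref{eq:hell} we get $\E^\circ\sigma=0$.

Write $X_s=h_{\theta^*,c^*+s}-h^*$. It is bounded and tends to zero in probability as $s\to0$, and $X_s^2/|s|^2$ is uniformly integrable by~\eqref{eq:rem}. Using $\E^\circ e^{X_s}=1$ and $\E^\circ[e^{X_s}\nabla_\theta h_{\theta^*,c^*+s}]=0$, we obtain
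\begin{align}
\E^\circ X_s&=-\E^\circ[e^{X_s}-1-X_s]=-\tfrac12s^\top\Omega s+o(|s|^2),\label{eq:KL}\\
b^\circ(c^*+s)&=-\E^\circ[(e^{X_s}-1)\nabla_\theta h_{\theta^*,c^*+s}]=-\Gamma s+o(|s|).\label{eq:b0}
\end{align}
Under this scheme $\rho(\theta^*,c^*+s)\le C|s|$. By the proof of Lemma~\ref{lem:bound}(b), the class $\{\zeta_s:|s|\le r\}$ is thus covered by $(C/x)^C$ brackets of size $Cxr$. Its envelope has norm $o(r)$, so~\eqref{eq:max} gives, uniformly in the sample size,
\begin{align}\label{eq:G0}
\E^\circ\sup_{|s|\le r}|\mathbb G_n\zeta_s|=o(r).
\end{align}

\noindent\textsc{The order of $D_n$.} The continuously observed individuals contribute $(m_n/n)\Pb[s<T\le t\wedge V_\nu]$ to $D_n(s,t)$, for $s<t$. This is of exact order $m_n|t-s|/n$ when $s,t\le\tau'$ or when one of them is a true cut. With~\eqref{eq:D} and the bound on $D^\circ$, we find, uniformly in $c_k^*+x/r_n\in(0,\tau)$,
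\begin{align}\label{eq:Dmix}
nD_n(c_k^*,c_k^*+x/r_n)\asymp\gamma_n^2x^2+(1-\gamma_n)|x| .
\end{align}
The right-hand side lies between $(|x|-1)/4$ and $x^2+|x|$. For $v=(w,u)$ put
\[
\LL_n(v)=\ell_n(\theta^*+w/\sqrt n,\,c^*+u/r_n),
\]
with the value $-\infty$ outside $\Theta_{q^*}$. Lemma~\ref{lem:bound}(b) and~\eqref{eq:Dmix} give
\begin{align}\label{eq:dom}
\LL_n(v)\le Y_n+C-\kappa|v|\quad\text{for all }v.
\end{align}

\noindent\textsc{Expansion of $\LL_n$.} Assume now that $\gamma_n\to\gamma$ and that $m_n/n$ converges. If $\gamma>0$, then $m_n/n\to0$ and $\Sigma=\Sigma^\circ$. All remainders below are uniform over $|v|\le A$, for any fixed $A$.

Let $W_n'$ be $r_n^{-1}$ times the sum of $\sigma$ over the individuals seen at visits only. Their number, divided by $r_n^2$, tends to $\gamma^2$ in probability. Conditioning on the types of the individuals and using~\eqref{eq:KL} and~\eqref{eq:G0}, we see that their contribution to $\LL_n(0,u)$ is
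\[
u^\top W_n'-\tfrac12\gamma^2u^\top\Omega u+\oP(1).
\]

For a continuously observed individual, $L=T\wedge V_\nu$, and the contribution to $\LL_n(0,u)$ is $\delta\log(\lambda/\lambda^*)(T)-e^{\beta^*Z}(\Lambda-\Lambda^*)(L)$. Let $\Pi_{n,k}$ be the point process of the values $r_n(T_i-c_k^*)$ over the exact observations. The first terms add up to $\sum_k(a_k^*-a_{k+1}^*)\Pi_{n,k}(u_k)$. Moreover
\[
(\Lambda-\Lambda^*)(L)=r_n^{-1}\sum_k(\lambda_k^*-\lambda_{k+1}^*)u_kI(L>c_k^*),
\]
except when $L$ is within $A/r_n$ of a true cut. This happens for $\OP(1)$ of these individuals, each with an error $O(1/r_n)$. Since $m_n/r_n\to1-\gamma$, Chebyshev's inequality shows that the second terms add up to the linear part of~\eqref{eq:N}, up to $\oP(1)$.

Finally, $\sqrt n\,b_n(c^*+u/r_n)\to-\gamma\Gamma u$. For $\gamma=0$ this follows from $|b_n(c)|\le C|c-c^*|$. For $\gamma>0$ it follows from~\eqref{eq:b0}, because $|b_n(c)-b^\circ(c)|\le C(m_n/n)|c-c^*|$. Inserting these results in~\eqref{eq:quad} gives
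\begin{align}\label{eq:loc}
\LL_n(v)=w^\top W_n+u^\top W_n'-\tfrac12v^\top\mathcal I_\gamma v+N_n(u)+\oP(1),\qquad\mathcal I_\gamma=\begin{pmatrix}\Sigma&\gamma\Gamma\\\gamma\Gamma^\top&\gamma^2\Omega\end{pmatrix},
\end{align}
where $N_n$ is the sum in~\eqref{eq:N} with $\Pi_{n,k}$ in place of $\Pi_k$.

\medskip\noindent\textsc{Convergence.} By Lindeberg's theorem, $(W_n,W_n')$ converges in distribution to $(W,W')\sim\mathcal N(0,\mathcal I_\gamma)$. The mean measure of the exact event times has density $m_n\lambda^*(t)y(t)$, where $y(t)=\E[e^{\beta^*Z}I(T\wedge V_\nu>t)]$ is continuous. By the Poisson limit theorem, $(\Pi_{n,k})_k$ converges to $(\Pi_k)_k$. An individual contributes a point to a given bounded set with probability $O(1/n)$, and in that case contributes $O(n^{-1/2})$ to $(W_n,W_n')$. The joint Fourier--Laplace transform for one individual is therefore the product of the two marginal transforms, up to $o(1/n)$. Hence the convergence is joint, and the Poisson processes are independent of $(W,W')$. Define
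\[
\LL(v)=w^\top W+u^\top W'-\tfrac12v^\top\mathcal I_\gamma v+N(u).
\]

Let $\hat v_n=(\sqrt n(\hat\theta-\theta^*),r_n(\hat c-c^*))$. Under the assumptions of Theorem~\ref{th:2}, \eqref{eq:Dmix} shows that (H5) holds, and then, with Theorem~\ref{th:1}, that $\hat v_n$ is tight. By the theorems of Prokhorov and Skorokhod, every subsequence has a further subsequence along which the samples can be constructed on one probability space so that the following quantities converge almost surely: $(W_n,W_n')$, the processes $\Pi_{n,k}$, $Y_n$, $\hat v_n$, $I(\hat q=q^*)$, the remainder in~\eqref{eq:near}, and the suprema of the remainder in~\eqref{eq:loc} over the balls of integer radius. The points of $\Pi_k$ are simple and non-zero. In this construction we therefore have, almost surely, for every sequence $v_n\to v$,
\begin{align}\label{eq:as}
\limsup_n\LL_n(v_n)\le\LL(v),\qquad\text{and}\qquad\LL_n(v_n)\to\LL(v)\ \text{ if no $u_k$ is a point of $\Pi_k$.}
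\end{align}

\section{Proof of Theorem~\ref{th:2}}

\noindent\textsc{Proof of 1.} Assumption (H5) and the rate have just been established. The continuously observed individuals contribute at least $\kappa|x-y|m_n/\sqrt n$ to the quantity in (a). For $x=0$ and $y=1$, this quantity is at most $C(1+m_n/\sqrt n)$ by~\eqref{eq:Dmix}. The equivalence follows.

\medskip\noindent\textsc{Proof of 2.} For fixed $u$, $\LL(w,u)$ is maximal at $w=\xi-\gamma Bu$, where $\xi=\Sigma^{-1}W$. Up to a term free of $u$, the maximum is
\[
u^\top(W'-\gamma B^\top W)-\tfrac12\gamma^2u^\top\tilde\Omega u+N(u).
\]
The vector $W'-\gamma B^\top W$ is independent of $W$ and is distributed as $\gamma\tilde W$. This is the function in the theorem.

We check that its maximiser is unique. Suppose that $\gamma>0$, and condition on $N$, which is upper semi-continuous and almost surely $O(1+|u|)$. The function
\[
z\mapsto\max_u\big\{u^\top z-\tfrac12\gamma^2u^\top\tilde\Omega u+N(u)\big\}
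\]
is finite and convex, and every maximiser $u$ is a subgradient at $z$. A finite convex function is differentiable almost everywhere, and $\gamma\tilde W$ has a density. This gives uniqueness. If $\gamma=0$, the summands of~\eqref{eq:N} can be maximised separately. Each tends to $-\infty$ at $\pm\infty$, by the law of large numbers and the inequality $\log x<x-1$ for $x\ne1$. Each is affine with a fixed non-zero slope between its jumps, so its maximum is attained at a point of $\Pi_k$. A tie would force the distance between two points to lie in a fixed countable set, which has probability zero.

We now use the construction leading to~\eqref{eq:as}. Let $v$ be such that no $u_k$ is a point of $\Pi_k$. Since the mesh is $o(1/r_n)$, $v$ is a limit of points $v_n$ that correspond to cuts on the grid. By~\eqref{eq:near} and~\eqref{eq:as},
\[
\LL(\lim\hat v_n)\ge\limsup\LL_n(\hat v_n)\ge\lim\LL_n(v_n)=\LL(v).
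\]
The supremum of $\LL$ over such $v$ equals its maximum. So $\lim\hat v_n$ is the unique maximiser $(\xi-\gamma B\hat u,\hat u)$. As the initial subsequence was arbitrary, the result follows.

\medskip\noindent\textsc{Proof of 3.} Lemma~\ref{lem:bias} and~\eqref{eq:b0} give $\Gamma e_k\ne0$, hence $Be_k\ne0$.

By the proof of Lemma~\ref{lem:exp}, $-n^{-1}\nabla_\theta^2\ell_n(\hat\theta,\hat c)\to\Sigma$ in probability. The limiting coverage of the Wald interval is thus
\[
\Pb\big[|x^\top\xi-\gamma x^\top B\hat u|\le z_{1-\alpha/2}(x^\top\Sigma^{-1}x)^{1/2}\big],
\]
with $z_{1-\alpha/2}$ the Gaussian quantile. A non-zero shift strictly reduces the mass that a centred Gaussian law gives to a symmetric interval. Since $\xi$ and $\hat u$ are independent, it suffices to show that $\Pb[x^\top B\hat u\ne0]>0$. Let $u_0=\gamma^{-1}\tilde\Omega^{-1}\tilde W$. Comparing the criterion at $\hat u$ and at $u_0$ gives $\kappa|\hat u-u_0|^2\le N(\hat u)-N(u_0)$. Hence $|\hat u-u_0|\le C_N(1+|u_0|^{1/2})$, where $C_N$ is finite and depends only on $N$. The vector $u_0$ is independent of $N$ and has full support. When it is close to a large multiple of $B^\top x$, we have $x^\top B\hat u\ne0$.

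For the last claim take one cut, one visit $V$, $m_n=0$, and a Bernoulli covariate with parameter $1/2$. With probability $\eta$, let $V$ be uniform on $(0,\tau)$. Otherwise let it be uniform on $(0,c^*)$ if $Z=0$ and on $(c^*,\tau)$ if $Z=1$. The assumptions hold for every $\eta\in(0,1)$. The information matrix for $(a_1,a_2,\beta,c)$ has the form $\mathcal J_\eta=(1-\eta)\mathcal J_0+\eta\mathcal J_1$.

A direction lies in the kernel of $\mathcal J_0$ exactly when the derivative of $e^{\beta Z}\Lambda(V)$ in that direction vanishes almost surely under the scheme with $\eta=0$. This means that the derivatives of
\[
e^{a_1},\qquad e^{a_2+\beta},\qquad c\,(e^{a_1+\beta}-e^{a_2+\beta})
\]
all vanish. No non-zero direction that keeps $c$ fixed has this property. The variance of $\hat\beta$ used by the Wald interval therefore stays bounded as $\eta\to0$. On the other hand, $v=(0,-1,1,-c^*\lambda_1^*/(\lambda_1^*-\lambda_2^*))$ lies in the kernel. By part~2, the limit law of $\sqrt n(\hat\beta-\beta^*)$ is centred Gaussian with variance $(\mathcal J_\eta^{-1})_{3,3}$. By the Cauchy--Schwarz inequality,
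\[
(\mathcal J_\eta^{-1})_{3,3}\ge\frac1{v^\top\mathcal J_\eta v}=\frac1{\eta\,v^\top\mathcal J_1v}\longrightarrow\infty .
\]
The limiting coverage thus tends to zero with $\eta$.\eop

\section{Proof of Theorem~\ref{th:3}}

It suffices to argue along subsequences on which $\gamma_n$ and $m_n/n$ converge and~\eqref{eq:as} holds. By~\eqref{eq:as}, \eqref{eq:dom} and dominated convergence, $e^{\LL_n}\to e^{\LL}$ in $L_1(dv)$ almost surely. The rescaled measure $\pi_n$ therefore converges in total variation to the law with the positive density $\pi=e^{\LL}/\int e^{\LL}$. After centring and rescaling, $\phi$ becomes a non-zero linear form $x^\top v$. Its distribution function
\[
\Phi(t)=\int_{x^\top v\le t}\pi(v)\,dv
\]
is continuous and strictly increasing. The rescaled quantiles thus converge, which gives the orders of the lengths. Also $\pi_n(\phi\le\phi(\vt^*))\to\Phi(0)$.

\medskip\noindent\textsc{Proof of 1.} It remains to show that $\Phi(0)$ is uniform on $(0,1)$. Fix $v=(w,u)$. The variable $e^{\LL(v)}$ is the likelihood ratio that shifts the mean of $(W,W')$ to $\mathcal I_\gamma v$ and moves the change of intensity of each $\Pi_k$ from $0$ to $u_k$. Under this tilted law, the process $\LL(v+\cdot)-\LL(v)$ has the original law of $\LL$. The density and the distribution function associated with this process are $\pi(v+\cdot)$ and $\Phi(x^\top v+\cdot)$. Since $\pi(v)=e^{\LL(v)}\pi(0)$, every bounded measurable $f$ satisfies
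\[
\E\big[f(\Phi(0))\,\pi(v)\big]=\E\big[e^{\LL(v)}f(\Phi(0))\,\pi(0)\big]=\E\big[f(\Phi(-x^\top v))\,\pi(-v)\big].
\]
Integrating over $v$, we obtain
\[
\E f(\Phi(0))=\E\int f(\Phi(x^\top v))\,\pi(v)\,dv=\int_0^1f(t)\,dt,
\]
where the last equality holds because $\Phi$ is continuous. The coverage therefore tends to $\Pb[\alpha/2\le\Phi(0)\le1-\alpha/2]=1-\alpha$.

\medskip\noindent\textsc{Proof of 2.} Here $\gamma=0$, so $\LL(v)=w^\top W-\frac12w^\top\Sigma w+N(u)$. The law of $w$ under $\pi$ is $\mathcal N(\Sigma^{-1}W,\Sigma^{-1})$. By Lemma~\ref{lem:exp} and its proof, $\sqrt n(\hat\theta(c^*)-\theta^*)=\Sigma^{-1}W_n+\oP(1)$ and $-n^{-1}\nabla_\theta^2\ell_n(\hat\theta(c^*),c^*)\to\Sigma$ in probability. The rescaled endpoints of the two intervals thus have the same limits.\eop

\end{document}
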